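# MINIMAX EXACT PREDICTION UNDER ARBITRARY OUTLIERS, FOR SPECTRAL DENSITIES THAT VANISH ON A SET OF POSITIVE MEASURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A process whose spectral density vanishes on a fraction $z>0$ of the frequencies can be predicted exactly from its past. We determine how much of this predictability survives outliers whose times and values are unknown and arbitrary. Call a forecast a mistake if its error reaches a fixed tolerance. A single randomized predictor, which uses no information about the process or the outliers, makes on average at most $1/z$ mistakes per outlier, up to $o(n)$ in $n$ steps. This is optimal for every nonzero spectrum: at outlier frequency $\varepsilon>0$, and for vanishing tolerance, the minimax frequency of mistakes is $\min(1,\varepsilon/z)$. On compact classes of such spectra, bounded continuous operations with finite memory come arbitrarily close to the bound. For strictly stationary processes and i.i.d. outlier times, the optimal mean-squared error is zero if $\varepsilon<z$ and the contamination is i.i.d. and independent of the process. It is also zero if $\varepsilon<z/2$ and the contamination is merely jointly stationary with the process. Neither threshold can be raised.

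## I. INTRODUCTION

By the theorem of Szegő and Kolmogorov, the linear prediction error of a stationary process is the geometric mean of its spectral density (see Grenander and Szegő [8]). The predictors of this theory, and their minimax versions for uncertain spectra (see Hosoya [9]), are linear, so a single outlier can spoil them. Papantoni-Kazakos [14] posed outlier resistant prediction as a game, and judged predictors by qualitative robustness, influence and breakdown. The game in [14] covers a Gaussian process observed over one block. For long records and other processes, that paper uses an ad hoc extension, whose breakdown point is shown to be positive when the prediction coefficients are absolutely summable. The value of the game for unlimited records, and the best attainable influence and breakdown point, were left open.

We answer these questions for exact prediction, with the frequency of mistakes as the loss. Suppose that the spectral density vanishes on a set of normalized measure $z>0$. Then the classical error is zero, but the linear predictors which approach it are extremely unstable. We prove that each outlier nevertheless costs at most $1/z$ mistakes on average, and that this constant cannot be improved. The nominal process need not be Gaussian or ergodic, and the zero set may be any measurable set. The outliers may be placed with full knowledge of the nominal sequence. One might expect breakdown at $z/2$, since beyond that level the nominal sequence can cease to be identifiable. The breakdown point is in fact $z$, the same as if the outlier times were announced.

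The closest earlier work concerns observations that are missing at known times. Olevskii and Ulanovskii [13] ask which parts of the past can be deleted without losing exact prediction. They also show that, when the zero set is only measurable, deleting a set of density zero can destroy it. Some averaging over time is therefore unavoidable. Bertolini et al. [1] give special sets of integers whose exponentials are complete on every spectrum of measure less than their density. For outliers at unknown times, Donoho and Stark [5] treat noncausal recovery of band-limited signals under a sparsity condition, and Chen et al. [3] treat state space models corrupted at independent random times. Dokuchaev [4] studies prediction of band-limited sequences under small noise. We know of no earlier sharp prediction bound that allows arbitrary outliers and arbitrary spectra. The tools that we borrow from ergodic theory and from calibrated forecasting are credited where they are used.

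Section II defines the game and the performance criteria. Section III constructs the predictors and bounds their mistakes. Section IV shows that Gaussian processes are least favorable, and examines outliers at random times. Section V contains conclusions. All proofs are in the Appendix.

## II. PRELIMINARIES

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Both $d\theta$ and $|S|$ refer to Lebesgue measure on $\mathbb T$, normalized to total mass one. The **nominal process** is a real square-integrable sequence $\{X_t,\ t\ge1\}$. We say that it has **spectrum** $F$ if

$$\lim_{n\to\infty}\frac1n\sum_{t=1}^nE\{X_tX_{t+j}\}=\int e^{ij\theta}\,dF(\theta),\qquad j\ge0. \tag{1}$$

This includes all wide-sense stationary processes, and all nonrandom sequences whose sample autocorrelations converge. Let $f$ be the density of the absolutely continuous part of $F$, and put

$$z=z(F)=|\{\theta:f(\theta)=0\}|. \tag{2}$$

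The singular part of $F$ is unrestricted. If $F_1\le F_2$ as measures, then $z(F_1)\ge z(F_2)$.

The **observation process** $\{Y_t\}$ is any sequence on the same probability space, with values in the compact space $\bar{\mathbb R}=[-\infty,\infty]$. An outlier occurs at time $t$ if $Y_t\ne X_t$.

Let $\mathcal Q$ be the compact convex set of probability measures on $\bar{\mathbb R}$, with the weak topology. A **predictor** $g=\{g_t\}$ assigns measurably to each record $y_1^{t-1}$ an element of $\mathcal Q$. The forecast $\hat X_t$ is drawn from $g_t(Y_1^{t-1})$ by a fresh randomization, independent of $(X,Y)$. We count outliers and mistakes by

$$N_n=\#\{t\le n:Y_t\neq X_t\},\qquad M_n(\eta)=\#\{t\le n:|\hat X_t-X_t|\ge\eta\}. \tag{3}$$

If $P$ is the law of $(X,Y)$, the risk of $g$ is

$$e(P,g)=\sup_{\eta>0}\ \limsup_{n\to\infty}\ n^{-1}EM_n(\eta). \tag{4}$$

Let $\mathcal C(F,\varepsilon)$ be the class of laws under which $X$ has spectrum $F$ and $\limsup n^{-1}EN_n\le\varepsilon$. The game has upper value

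$$e^*(F,\varepsilon)=\inf_g\ \sup_{P\in\mathcal C(F,\varepsilon)}e(P,g). \tag{5}$$

By analogy with [14], the slope of this function at $\varepsilon=0$ is the optimal **influence** of the outliers. The level at which it reaches one is the optimal **breakdown point**.

We also need a strictly stationary model, which is the general replacement model of Martin and Yohai [12] with side information. A **stationary system** is a jointly strictly stationary sequence $\{(X_n,O_n,V_n),\ n\in\mathbb Z\}$ such that:

- $X_n$ is real and square integrable;
- the observable $O_n$ takes values in a Polish space, and $Y_n$ is a fixed measurable function of $O_n$;
- $V_n\in\{0,1\}$, and $Y_n=X_n$ whenever $V_n=0$.

No independence is assumed, and $V$ is not observed. Unless stated otherwise, $O=Y$. We write $O_{<t}$ for $\{O_n,\ n<t\}$. The **remote past** of $V$ is $\bigcap_t\sigma(V_{<t})$. It is trivial, for example, when $V$ is i.i.d. or a mixing Markov chain.

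## III. MINIMAX PREDICTION OPERATIONS

### Construction of the Operations - Step 1

For a stationary system, it suffices to forecast the next *contaminated* observation. Its conditional law has an atom at the next nominal value.

**Theorem 1.** Consider a stationary system whose nominal spectrum has $z>0$, and let $\varepsilon=P(V_0=1)$. Fix $t\le0$, and let $\kappa$ be the conditional law of $Y_0$ given $O_{<t}$. Then

$$E\,\kappa(\{X_0\})\ge1-\varepsilon/z. \tag{6}$$

If $V$ has trivial remote past and $\varepsilon<z$, the right side may be replaced by $1-\varepsilon$.

The proof has three parts. A determinant estimate bounds the frequency of the times at which the clean part of the remote past is linearly insufficient. A martingale argument recovers $X$ at all other times, however the outliers depend on $X$, provided that their remote positions are known. An entropy argument then shows that such remote information does not change the predictive law of $Y_0$.

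### Construction of the Operations - Step 2

We now remove both the stationarity and the knowledge of the law. We use a weakly calibrated forecaster, built as in Kakade and Foster [10] and Vovk, Takemura and Shafer [16].

Fix a dense sequence $q_1,q_2,\dots$ in $\mathcal Q$, consisting of measures carried by $\mathbb R$. Let $\kappa_t$ denote the distribution issued at time $t$, and put $(\kappa_s,y_s)=(q_1,0)$ for $s\le0$. The history $w_t=(\kappa_{t-i},y_{t-i})_{i\ge1}$ lies in the compact space $\mathcal W=(\mathcal Q\times\bar{\mathbb R})^{\mathbb N}$.

Choose countable dense subsets of the unit balls of $C(\mathcal Q\times\mathcal W)$ and $C(\bar{\mathbb R})$, and list all pairs of their elements as $(\psi_j,\varphi_j)$, $j\ge1$. Define vectors in $\ell^2$ by

$$r_t(q,y)=\Big(2^{-j}\psi_j(q,w_t)\Big[\varphi_j(y)-\int\varphi_j\,dq\Big]\Big)_{j\ge1},\qquad R_t=\sum_{s=1}^tr_s(\kappa_s,y_s). \tag{7}$$

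The predictor $g^*$ takes for $\kappa_t$ the first $q_i$ such that

$$\max_y\ \langle R_{t-1},r_t(q_i,y)\rangle<1. \tag{8}$$

It depends on none of $F$, $\varepsilon$ and $\eta$. The following is our main result.

**Theorem 2.** The predictor $g^*$ is well defined. For every nominal process with a spectrum for which $z>0$, every observation process, and every $\eta>0$,

$$EM_n(\eta)\le\frac{EN_n}{z}+o(n). \tag{9}$$

If the two sequences are nonrandom, then $M_n(\eta)\le N_n/z+o(n)$ with probability one.

### Qualitative Robustness

Qualitative robustness requires tolerance of small errors in all the data, as well as large errors in a few. Let

$$N_n(\delta)=\#\{t\le n:|Y_t-X_t|>\delta\}.$$

A **continuous operation with memory $L$** is a continuous map $G:\bar{\mathbb R}^L\to\mathcal Q$, applied at each time to the last $L$ observations.

**Theorem 3.** Let $\mathcal F$ be a weakly compact class of spectra, with $z(F)\ge z>0$ for all $F\in\mathcal F$, and let $\eta>0$. There exist $\delta>0$, a weak neighborhood $\mathcal F'$ of $\mathcal F$, and a continuous operation with finite memory and bounded forecasts, with the following property. For every nominal process with spectrum in $\mathcal F'$, and every observation process,

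$$\limsup_{n\to\infty}\frac1n\Big[EM_n(\eta)-\frac{EN_n(\delta)}z\Big]\le\eta. \tag{10}$$

One operation thus resists outliers, rounding errors and spectral uncertainty at once. The class $\mathcal F$ may be a single spectrum. It may also consist of all spectra of mass at most one that are carried by $k$ closed arcs, of unknown location and total measure at most $1-z$. The neighborhood $\mathcal F'$ always contains spectra of nondeterministic processes.

If $|X_t|\le a$ for all $t$ and $\limsup n^{-1}EN_n(\delta)\le\varepsilon$, we may clip the forecasts at $\pm a$. By (10), the long-run mean-squared error is then at most $\eta^2+4a^2(\varepsilon/z+\eta)$.

## IV. GAUSSIAN NOMINAL PROCESSES AND RANDOM OUTLIER TIMES

### The Value of the Game

**Theorem 4.** For every spectrum $F\ne0$ and every $0<\varepsilon\le1$,

$$\sup_{P\in\mathcal C(F,\varepsilon)}e(P,g^*)=e^*(F,\varepsilon)=\sup_{P\in\mathcal C(F,\varepsilon)}\inf_g e(P,g)=\min\Big(1,\frac\varepsilon z\Big), \tag{11}$$

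where the last expression is one if $z=0$. The lower bound persists when $X$ is stationary Gaussian, the outlier times are independent of $X$, and those times are announced to the predictor.

For $z>0$, the optimal influence is therefore $1/z$ and the optimal breakdown point is $z$. The predictor $g^*$ attains both, for all spectra simultaneously.

### Random Outlier Times

In the **block model** of [14], time is divided into fixed blocks of length $m\ge1$. Each block is replaced with probability $\varepsilon$, independently of the others. The replacements are i.i.d. vectors with an arbitrary law. The decisions, the replacements and $X$ are mutually independent. For such contamination, the mistakes can be eliminated altogether.

**Theorem 5.** Let $X$ be a two-sided strictly stationary process with spectrum $F\neq0$. Suppose that one of the following holds:

(a) $Y$ follows the block model, and $\varepsilon<z$.

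(b) $(X,Y,V)$ is a stationary system, $V$ has trivial remote past, and $\varepsilon=P(V_0=1)<z/2$.

Then, for every $t$, the process $X$ is almost surely a function of $Y_{<t}$. Consequently,

$$E\big[X_n-E\{X_n\mid Y_1^{n-1}\}\big]^2\to0. \tag{12}$$

Conversely, let $X$ be zero-mean Gaussian. If $\varepsilon>z$, there is a block model in which $X$ is not a function of the whole sequence $Y$. If $\varepsilon>z/2$, there is a stationary system with this property in which $V$ is i.i.d. and independent of $X$.

The same argument gives an uncertainty principle. It may be compared with the theorem that a finite-valued stationary process with a spectral gap is periodic (see Borichev, Sodin and Weiss [2]).

**Corollary.** Let $X$ be strictly stationary, square integrable and not identically zero. If the pattern $\{1(X_n=0)\}$ has trivial remote past, then

$$P(X_0\ne0)+|\{f>0\}|\ge1. \tag{13}$$

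### Comparisons

| Contamination | Guarantee |
|---|---|
| Block model | Mean-squared error zero for $\varepsilon<z$ |
| I.i.d. times, arbitrary jointly stationary dependence | Mean-squared error zero for $\varepsilon<z/2$; exact forecast from the infinite past with probability at least $1-\varepsilon$ for $\varepsilon<z$ |
| Arbitrary times and values | Minimax frequency of mistakes $\min(1,\varepsilon/z)$ |

Dependence between the outliers and the nominal process halves the range in which the error vanishes. It does not move the breakdown point.

## V. CONCLUSIONS

The resistance of exact prediction to outliers is governed by the measure $z$ of the zero set of the spectral density. Divergence of Szegő's logarithmic integral is not enough: if $f>0$ almost everywhere, i.i.d. outliers at any positive rate can destroy exact prediction of the Gaussian process. If $z>0$, a calibrated forecaster is minimax at every outlier frequency.

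The results are asymptotic. We give no rate in (9), and no bound on the memory in Theorem 3. Theorem 5 does not decide the cases $\varepsilon=z$ and $\varepsilon=z/2$. We also do not evaluate the minimax mean-squared error of a fixed nondeterministic process.

## APPENDIX

Write $\chi_n(\theta)=e^{in\theta}$. For a measurable set $S\subset\mathbb T$, let $\ell^2_S$ be the space of complex sequences $h_n=\int\chi_n\hat h\,d\theta$, where $\hat h\in L^2$ vanishes off $S$. For $\Lambda\subset\mathbb Z$, define

$$B(\Lambda,S)=\{n:\text{ some }h\in\ell^2_S\text{ with }h_n\ne0\text{ vanishes on }\Lambda\cap(-\infty,n)\},$$

$$A(\Lambda,S)=\{n:\text{ some }h\in\ell^2_S\text{ with }h_n\ne0\text{ vanishes on }\Lambda\cap(-\infty,t)\text{ for some }t\}.$$

For given $n$ and $t$, such an $h$ exists exactly when $\chi_n$ is at positive distance in $L^2(S)$ from the span of $\{\chi_j:j\in\Lambda,\ j<t\}$. Hence $A$ and $B$ depend measurably on $\Lambda$, and they commute with shifts. For every $t$, the set $A$ is determined by $\Lambda\cap(-\infty,t)$.

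**Lemma 1.** Given $S$ and $\gamma>0$, there are sets $S^-\subset S\subset S^+$, each differing from $S$ by measure at most $\gamma$, such that for all $\Lambda$,

$$A(\Lambda,S^-)\subset B(\Lambda,S),\qquad A(\Lambda,S)\subset B(\Lambda,S^+).$$

*Proof.* Translation is continuous in $L^1$. For each $k\ge1$, we can therefore choose $\theta_k$, with $\theta_k/2\pi$ irrational, such that

$$\sum_{j=0}^k|(S+j\theta_k)\triangle S|\le2^{-k}\gamma.$$

Put $S^+=\bigcup(S+j\theta_k)$ and $S^-=\bigcap(S-j\theta_k)$, over all $k\geq 1$ and $0\le j\le k$.

Suppose that $h_0\ne0$ and that $h$ vanishes on $\Lambda\cap(-\infty,-k)$. The sequence

$$h'_n=h_n\prod_{j=1}^k\big(1-e^{i(n+j)\theta_k}\big)$$

vanishes on $\Lambda\cap(-\infty,0)$, and $h'_0\ne0$. Its transform is a linear combination of the translates of $\hat h$ by $0,\theta_k,\dots,k\theta_k$. Thus $h\in\ell^2_{S^-}$ gives $h'\in\ell^2_S$, and $h\in\ell^2_S$ gives $h'\in\ell^2_{S^+}$. Other sites follow by shifting. ∎

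**Lemma 2.** Let $\Lambda$ be a stationary random set, let $|S|=1-z<1$, and let $A=A(\Lambda,S)$. Then

$$z\,P(0\in A)\le P(0\in A\setminus\Lambda). \tag{A.1}$$

*Proof.* We count powers of a small noise level, as in calculations of information dimension (see Geiger and Koch [7]). For $0<\rho<1$, give $\mathbb T$ the weight $1$ on $S$ and $\rho$ off $S$. In the weighted $L^2$ space, let $\Gamma_N$ be the Gram matrix of $\chi_1,\dots,\chi_N$. Let $v_n$ be the squared distance from $\chi_n$ to the span of $\{\chi_j:j\in\Lambda,\ j<n\}$.

The geometric mean of the weight is $\rho^z$. By Szegő's theorem [8], this is both the squared distance from $\chi_n$ to the span of all earlier exponentials and the limit of $(\det\Gamma_N)^{1/N}$. Therefore

$$\rho^z\le v_n\le1,\qquad N^{-1}\log\det\Gamma_N\to z\log\rho.$$

Compute the determinant by orthogonalization. Take first the indices in $\Lambda$, in increasing order, and then the others. An index $n\in\Lambda$ contributes a factor of at least $v_n$. Any other index contributes at least $\rho$, since the weight is at least $\rho$. Hence

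$$\log\det\Gamma_N\ge\sum_{n\in\Lambda\cap[1,N]}\log v_n+\#([1,N]\setminus\Lambda)\log\rho.$$

Take expectations, divide by the negative number $N\log\rho$, and let $N\to\infty$. With $a_\rho=\log v_0/\log\rho\in[0,z]$, we obtain

$$z\le E\{a_\rho1(0\in\Lambda)\}+P(0\notin\Lambda).$$

If $0\in B=B(\Lambda,S)$, then $v_0$ stays bounded away from zero as $\rho\to0$, and so $a_\rho\to0$. Bounded convergence gives $z\le zP(0\notin B)+P(0\notin\Lambda)$, that is,

$$zP(0\in B)\le P(0\notin\Lambda).$$

Apply this inequality to the set $S^+$ of Lemma 1, and let $\gamma\to0$. The result is

$$zP(0\in A)\le P(0\notin\Lambda). \tag{A.2}$$

Finally, every sequence $h$ in the definition of $A$ vanishes off $A$. Hence the stationary set $\Lambda'=\Lambda\cup(\mathbb Z\setminus A)$ satisfies $A(\Lambda',S)=A$. Inequality (A.2) for $\Lambda'$ is (A.1). ∎

We realize stationary processes on a probability space with an invertible measure-preserving shift, and we take $\sigma$-fields modulo null sets. For a finite-valued stationary process $U$ on this space, put

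$$\mathcal T_U=\bigcap_t\sigma(O_{<t},U_{<t}).$$

Let $\mathcal P(O)$ be the $\sigma$-field generated by all the $\mathcal T_U$. The next lemma is a relative form of a classical property of the Pinsker $\sigma$-field (see Rokhlin and Sinai [15]). We prove it because $O$ may have infinite entropy.

**Lemma 3.** For every $t$, the $\sigma$-field $\mathcal P(O)$ and the whole process $O$ are conditionally independent given $O_{<t}$.

*Proof.* Fix $U$. Let $H$ and $I$ denote entropy and mutual information, and put

$$c_k=H(U_0\mid U_{<0},O_{\le k}),\qquad c_\infty=H(U_0\mid U_{<0},O).$$

Since $U$ is finite-valued, $c_k\downarrow c_\infty$. Fix $k\ge1$, and let $d_n=H(U_1^n\mid O_{\le n+k})$. The chain rule gives $d_n\ge H(U_1^n\mid U_{\le0},O)=nc_\infty$, and also

$$d_n-d_{n-1}=H(U_n\mid U_1^{n-1},O_{\le n+k})-I(U_1^{n-1};O_{n+k}\mid O_{<n+k}).$$

By stationarity, the first term on the right tends to $c_k$. For any finite-valued function $\zeta$ of $O_0$, the information term is at least

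$$H(\zeta\mid O_{<0})-H(\zeta\mid O_{<0},U_{1-n-k}^{-k-1}).$$

Since $\mathcal T_U\subset\sigma(O_{<0},U_{<-k})$, the limit of this difference as $n\to\infty$ is at least $I(\zeta;\mathcal T_U\mid O_{<0})$. Thus

$$c_\infty\le\limsup_n d_n/n\le c_k-I(\zeta;\mathcal T_U\mid O_{<0}).$$

Let $k\to\infty$. As $\zeta$ is arbitrary, $O_0$ and $\mathcal T_U$ are conditionally independent given $O_{<0}$.

The $\sigma$-field $\mathcal T_U$ is invariant under the shift. Hence $P(C\mid O_{\le n})=P(C\mid O_{<n})$ for all $n$ and all $C\in\mathcal T_U$. Iteration and martingale convergence give $P(C\mid O)=P(C\mid O_{<t})$. A pair of finite-valued processes is finite-valued, so the union of the $\mathcal T_U$ is an algebra. The identity extends to $\mathcal P(O)$ by the monotone class theorem. ∎

**Lemma 4.** In a stationary system, let $\Lambda=\{n:V_n=0\}$, $S=\{f>0\}$ and $A=A(\Lambda,S)$. Then the event $\{0\in A\}$ and the variable $X_01(0\notin A)$ are $\mathcal P(O)$-measurable.

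*Proof.* The event belongs to the remote past of $V$, and hence to $\mathcal T_V$.

For the variable, we use martingale differences, as in the classical proof that the spectrum is Lebesgue off the Pinsker $\sigma$-field. Let $U_n$ consist of $V_n$ and a finite quantization of $X_n$. Put

$$\mathcal H_t=\sigma(O_{\le t},U_{\le t}),\qquad D_t=E\{\cdot\mid\mathcal H_t\}-E\{\cdot\mid\mathcal H_{t-1}\},\qquad h^t_n=D_tX_n.$$

The $D_t$ are mutually orthogonal projections. By stationarity,

$$\sum_nE(h^0_n)^2=\sum_tE(D_tX_0)^2\le EX_0^2,$$

so $h^0\in\ell^2$ almost surely. For a trigonometric polynomial $c=\sum c_j\chi_j$, Bessel's inequality, stationarity and Parseval's identity give

$$\int|c|^2dF=E\Big|\sum_jc_jX_j\Big|^2\ge\sum_tE\Big|\sum_jc_jh^0_{j-t}\Big|^2=\int|c|^2\,E|\hat h^0|^2\,d\theta.$$

The functions $|c|^2$ are uniformly dense among the nonnegative continuous functions. Hence $E|\hat h^0|^2\le f$ almost everywhere. It follows that $h^t\in\ell^2_S$ almost surely, for every $t$.

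If $n<t$, then both $1(V_n=0)$ and $X_n1(V_n=0)$ are $\mathcal H_{t-1}$-measurable. Therefore

$$1(V_n=0)\,h^t_n=D_t\big[X_n1(V_n=0)\big]=0.$$

Thus $h^t$ vanishes on $\Lambda\cap(-\infty,t)$. By the definition of $A$, we have $h^t_0=0$ on $\{0\notin A\}$. Summation over all $t\in\mathbb Z$ gives

$$E\{X_0\mid O,U\}=E\{X_0\mid\mathcal T_U\}\quad\text{on }\{0\notin A\}.$$

Now refine the quantization along a sequence of partitions that generates the Borel sets. The left side tends to $X_0$ in $L^2$, and the right side is always $\mathcal P(O)$-measurable. ∎

### Proof of Theorem 1

By Lemma 3, $\kappa$ is also the conditional law of $Y_0$ given $O_{<t}$ and $\mathcal P(O)$. Lemma 4 then gives

$$E\kappa(\{X_0\})\ge E\{1(0\notin A)\,\kappa(\{X_0\})\}=P(0\notin A,\ Y_0=X_0)\ge P(0\notin A,\ V_0=0).$$

By Lemma 2, and because $z\le1$, the complementary event has probability

$$P(0\in A)+P(0\notin A,\ V_0=1)\le\frac{P(0\in A,\ V_0=1)+P(0\notin A,\ V_0=1)}z=\frac\varepsilon z.$$

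This proves (6). If $\varepsilon<z$, then $P(0\in A)<1$. If, in addition, $V$ has trivial remote past, then $P(0\in A)=0$, and the first display gives the bound $1-\varepsilon$. ∎

### Proof of Theorem 2

We pass from arbitrary sequences to stationary ones by averaging over shifts.

**Lemma 5.** Let $X$ have spectrum $F$, and let $\{W_t\}$ take values in a compact metric space. For $t\le0$, put $X_t=0$ and let $W_t$ be constant. Let $P_n$ be the average of the laws of $(X_{t+j},W_{t+j})_{j\in\mathbb Z}$ over $1\le t\le n$. Then $\{P_n\}$ is tight. Every limit point is stationary, and its nominal spectrum is at most $F$.

*Proof.* By (1), the second moment of each coordinate of $X$ is bounded along $\{P_n\}$. This gives tightness. The law $P_n$ and its shift differ by at most $2/n$ in total variation, so the limit points are stationary. If $P$ is a limit point, lower semicontinuity and (1) give

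$$E_P\Big|\sum c_jX_j\Big|^2\le\int|c|^2dF \tag{A.3}$$

for every trigonometric polynomial $c$. This is the asserted domination. ∎

We first check that (8) can be met. Ky Fan's inequality [6] states the following. Let $a(q,q')$ be defined for $q,q'$ in a compact convex set. If it is continuous in $q$, affine in $q'$, and zero on the diagonal, then some $q$ satisfies $a(q,q')\le0$ for all $q'$. Apply this to

$$a(q,q')=\int\langle R_{t-1},r_t(q,y)\rangle\,q'(dy).$$

The maximum in (8) is a continuous function on $\mathcal Q$, and it is nonpositive somewhere. Hence some $q_i$ satisfies (8). The first such $q_i$ is a measurable function of the record.

Since $\|r_t\|^2\le2$, condition (8) gives $\|R_t\|^2\le\|R_{t-1}\|^2+4$. Thus, for every sequence of observations,

$$\|R_n\|\le2\sqrt n. \tag{A.4}$$

Apply Lemma 5 with $W_t=(\kappa_t,Y_t)$, and let $P$ be a limit point. Dividing (A.4) by $n$, we find that for every $j$,

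$$E_P\Big\{\psi_j(\kappa_0,w_0)\Big[\varphi_j(Y_0)-\int\varphi_j\,d\kappa_0\Big]\Big\}=0.$$

By density, this holds for all continuous $\psi$ and $\varphi$. Under $P$, therefore, $\kappa_0$ is the conditional law of $Y_0$ given $(\kappa_{\le0},Y_{<0})$.

Put $O_n=(Y_n,\kappa_{n+1})$ and $V_n=1(Y_n\ne X_n)$. This is a stationary system whose nominal spectrum is at most $F$. Theorem 1 yields

$$E_P\,\kappa_0(\{X_0\})\ge1-P(Y_0\ne X_0)/z. \tag{A.5}$$

Consider the function

$$\Phi=\kappa_0(\{u:|u-X_0|\ge\eta\})-z^{-1}1(Y_0\ne X_0).$$

It is bounded and upper semicontinuous. By (A.5), $E_P\Phi\le0$ for every limit point $P$, and hence $\limsup E_{P_n}\Phi\le0$. Since $nE_{P_n}\Phi=EM_n(\eta)-EN_n/z$, this is (9).

For nonrandom sequences, the $\kappa_t$ are nonrandom and the indicators of the mistakes are independent. The strong law of large numbers gives $M_n(\eta)-EM_n(\eta)=o(n)$ almost surely. ∎

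### Proof of Theorem 3

Let $\mathcal K(\mathcal F)$ be the set of stationary laws of $(X,Y)$ whose nominal spectrum is dominated by some member of $\mathcal F$. It is tight. It is also closed, by the compactness of $\mathcal F$ and the semicontinuity used in (A.3). Hence it is compact.

Write $\ell_\lambda(x,y)=\min(1,|x-y|/\lambda)$. For a continuous operation $G$ with any finite memory $L$, and for $\lambda>0$, put

$$\Psi_{G,\lambda}=\int\ell_\eta(X_0,u)\,G(du\mid Y_{-L}^{-1})-z^{-1}\ell_\lambda(X_0,Y_0).$$

This is a bounded continuous function of the two sequences. We claim that some pair $(G,\lambda)$ satisfies

$$E_P\Psi_{G,\lambda}<\eta/4\quad\text{for all }P\in\mathcal K(\mathcal F). \tag{A.6}$$

First let $\pi$ be any probability measure on $\mathcal K(\mathcal F)$. Draw a label $P$ from $\pi$, and then draw $(X,Y)$ from $P$. Let $\kappa$ be the conditional law of $Y_0$ given $Y_{<0}$ in this mixture. The label is invariant under the shift, so it is $\mathcal P(Y)$-measurable. By Lemma 3, $\kappa$ is also the conditional law under $\pi$-almost every $P$. Integrating (6) with respect to $\pi$, we obtain, in the mixture,

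$$E\int\ell_\eta(X_0,u)\,\kappa(du)\le z^{-1}\Pr(Y_0\ne X_0).$$

We now make three approximations:

- As $\lambda\downarrow0$, $E\ell_\lambda(X_0,Y_0)$ increases to $\Pr(Y_0\ne X_0)$.
- As $L\to\infty$, the conditional law of $Y_0$ given $Y_{-L}^{-1}$ converges weakly to $\kappa$, almost surely.
- By Lusin's theorem and Dugundji's extension theorem, each of these finite-past laws agrees with a continuous map into $\mathcal Q$, outside a set of arbitrarily small probability.

It follows that for every $\pi$ there is a pair $(G,\lambda)$ with $\int E_P\Psi_{G,\lambda}\,d\pi<\eta/4$.

Consider the convex hull of the functions $P\mapsto E_P\Psi_{G,\lambda}$ in $C(\mathcal K(\mathcal F))$. Suppose that it missed the open convex set of functions with maximum below $\eta/4$. The Hahn-Banach theorem would then give a probability measure $\pi$ under which all its members have integral at least $\eta/4$. We have just excluded this, so some convex combination has maximum below $\eta/4$. That combination dominates $E_P\Psi_{G,\lambda}$, where $G$ is the corresponding mixture of operations and $\lambda$ is the smallest parameter involved. This proves (A.6).

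Let $\beta$ exceed the masses of all members of $\mathcal F$. Let $\mathcal F_j$ be the compact set of spectra of mass at most $\beta$ that lie within $1/j$ of $\mathcal F$, in a metric for weak convergence. Any sequence $P_j\in\mathcal K(\mathcal F_j)$ is tight, and its limit points lie in $\mathcal K(\mathcal F)$. Hence (A.6) holds on $\mathcal K(\mathcal F_j)$ for some $j$. Take $\mathcal F'=\mathcal F_j$.

Put $\delta=\lambda z\eta/4$, and clip the forecasts of $G$ at $\pm b$, where $b^2=4\beta/\eta$. Clipping does not increase the error when $|X_0|\le b$. Thus, pointwise,

$$\Pr(|\hat X_0-X_0|\ge\eta\mid X,Y)-z^{-1}1(|Y_0-X_0|>\delta)\le\Psi_{G,\lambda}+X_0^2/b^2+\eta/4.$$

Given a nominal process with spectrum in $\mathcal F'$, integrate this inequality against the laws $P_n$ of Lemma 5, with $W=Y$. Their limit points lie in $\mathcal K(\mathcal F')$, and $\lim E_{P_n}X_0^2\le\beta$. The upper limit in (10) is therefore at most $3\eta/4$. ∎

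### Proof of Theorem 4

We need a stationary form of Landau's necessary density condition [11]. Its first part is the standard comparison of traces of equivalent projections.

**Lemma 6.** Let $\Lambda$ be stationary, with $P(0\in\Lambda)<|S|$. With positive probability, some $h\in\ell^2_S$ with $h_0\ne0$ vanishes on all of $\Lambda$. If the indicators of $\Lambda$ are i.i.d., then $0\in B(\Lambda,S)$ almost surely.

*Proof.* Let $\Pi_S$ and $\Pi_\Lambda$ be the orthogonal projections of $\ell^2$ onto $\ell^2_S$ and onto the sequences carried by $\Lambda$. Suppose that the first assertion fails. By stationarity, $\Pi_\Lambda$ is then almost surely injective on $\ell^2_S$.

Let $W$ be the partial isometry in the polar decomposition of $\Pi_\Lambda\Pi_S$. It satisfies $W^*W=\Pi_S$ and $WW^*\le\Pi_\Lambda$. It depends measurably on $\Lambda$, and a shift of $\Lambda$ shifts both of its matrix indices. Hence

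$$|S|=E\sum_n|W_{n,0}|^2=E\sum_n|W_{0,-n}|^2\le P(0\in\Lambda),$$

which is a contradiction.

For the second assertion, choose $S^-$ in Lemma 1 with $|S^-|>P(0\in\Lambda)$. By the first assertion, the event $\{0\in A(\Lambda,S^-)\}$ has positive probability. By Kolmogorov's zero-one law, its probability is one. Lemma 1 completes the proof. ∎

Let $X$ be the zero-mean stationary Gaussian process with spectrum $F$, and put $S_\alpha=\{f>\alpha\}$ for $\alpha>0$. Suppose that $h\in\ell^2_{S_\alpha}$ vanishes on a set $D\subset\mathbb Z$. For every finite linear combination over $D$, the Schwarz inequality gives

$$|h_0|^2=\Big|\int\Big(1-\sum_{j\in D}c_j\chi_j\Big)\hat h\,d\theta\Big|^2\le\frac{\|h\|^2}{\alpha}\,E\Big|X_0-\sum_{j\in D}c_jX_j\Big|^2. \tag{A.7}$$

Thus, if $h_0\ne0$, the variable $X_0$ has positive conditional variance given $\{X_j,\ j\in D\}$.

If $z<1$, choose $\varepsilon'\in(z,1]$ with $\varepsilon'\ge\varepsilon$. If $z=1$, take $\varepsilon'=1$. Let $\Lambda$ be independent of $X$, and let it contain each integer independently with probability $1-\varepsilon'$. Let $v$ be the conditional variance of $X_0$ given $\Lambda$ and $\{X_j:j\in\Lambda,\ j<0\}$.

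We have $v>0$ almost surely. When $\varepsilon'=1$, this holds because $F\neq0$. Otherwise it follows from Lemma 6 and (A.7), with $\alpha$ so small that $|S_\alpha|>1-\varepsilon'$.

Now toss one independent coin. With probability $\varepsilon/\varepsilon'$, put $Y_t=X_t1(t\in\Lambda)$ for all $t$. Otherwise put $Y=X$. The resulting law $P$ belongs to $\mathcal C(F,\varepsilon)$. A normal variable of variance $v$ falls in a given interval of length $2\eta$ with probability at most $\eta/\sqrt v$. Therefore every predictor, even one that knows $\Lambda$ and the coin, satisfies

$$P(|\hat X_t-X_t|\ge\eta)\ge\frac{\varepsilon}{\varepsilon'}\Big[1-E\min\big(1,\eta/\sqrt v\big)\Big]\quad\text{for all }t.$$

Letting $\eta\to0$ gives $\inf_ge(P,g)\ge\varepsilon/\varepsilon'$. Letting $\varepsilon'$ decrease to $\max(\varepsilon,z)$ gives the lower bound in (11). Theorem 2 and the trivial bound $e\le1$ give the upper bound. ∎

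### Proof of Theorem 5

*Case (a).* Shift the grid of blocks by an independent uniform amount. Let $J_n$ be the position of $n$ in its block, and let $V_n$ indicate that this block is replaced. The system is now stationary. The process $J$ is measurable with respect to its own remote past, so it is $\mathcal P(Y)$-measurable.

Given $J$, the variable $V_0$ has mean $\varepsilon$ and is independent of the remote past of $V$. By Lemma 2,

$$zP(0\in A)\le P(0\in A,\ V_0=1)=\varepsilon P(0\in A).$$

Hence $A$ is almost surely empty. By Lemma 4, $X$ is $\mathcal P(Y)$-measurable. For $t\le n-m$, Lemma 3 gives

$$E\{\arctan Y_n\mid Y_{<t}\}=E\{\arctan Y_n\mid X,J,Y_{<t}\}=(1-\varepsilon)\arctan X_n+\varepsilon\,b(J_n),$$

where $b(j)$ is the mean of the arctangent of the $j$th coordinate of a replacement. Thus $X_n$ is a function of $Y_{<t}$ and $J$. Conditioning on $J$ returns us to the fixed grid.

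*Case (b).* Lemma 2 and the triviality of the remote past show that $A$ is empty. Hence $X$ is $\mathcal P(Y)$-measurable. By Lemma 3, it suffices to show that $X$ is a function of the whole sequence $Y$.

Let $(X',V')$ be a conditionally independent copy of $(X,V)$ given $Y$. Put $\Delta=X-X'$ and $V''_n=\max(V_n,V'_n)$. Then $(\Delta,0,V'')$ is a stationary system, and its nominal spectrum is at most $4F$. Write $\mathcal P_0$ for $\mathcal P(O)$ with $O\equiv0$, on this enlarged space.

We have $\mathcal P_0\subset\mathcal P(V)$. For $C\in\mathcal P_0$, Lemma 3 gives $P(C\mid V)=P(C\mid V_{<t})$, and the right side tends to $P(C)$ as $t\to-\infty$. So $\mathcal P_0$ is independent of $V$, and likewise of $V'$. Consequently,

$$P(C,\ V''_0=1)\le2\varepsilon P(C),\qquad C\in\mathcal P_0. \tag{A.8}$$

Let $A''$ be the set of Lemma 4 for the new system. Since $2\varepsilon<z$, inequalities (A.1) and (A.8) force $P(0\in A'')=0$. By Lemma 4, the event $C=\{\Delta_0\ne0\}$ belongs to $\mathcal P_0$. It is contained in $\{V''_0=1\}$, so (A.8) gives $P(C)\le2\varepsilon P(C)$, and $P(C)=0$. Thus $X=X'$ almost surely, which means that $X$ is a function of $Y$.

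In both cases, (12) follows from martingale convergence. In case (a), we apply it separately to each position in a block.

*The converse.* If $\varepsilon>z$, use zero replacements in the block model, and randomize the grid as above. By Lemma 6 and (A.7), with positive probability $X_0$ has positive conditional variance given the grid, the outlier times and all the clean data. Hence $X$ is not a function of $Y$, even when the grid is fixed.

If $2\varepsilon>z$, take i.i.d. exchangeable pairs $(V_n,V'_n)$ of binary variables, independent of $X$, such that

$$P(V_n=1)=\varepsilon,\qquad P(V_n=V'_n=0)=\max(0,1-2\varepsilon).$$

The set $\Lambda=\{n:V_n=V'_n=0\}$ is either empty or of density less than $1-z$. Let $X'$ be a conditionally independent copy of $X$, given $V$, $V'$ and $\{X_j,\ j\in\Lambda\}$. Then $P(X'_0\ne X_0)>0$. This is clear if $\Lambda$ is empty, and it follows from Lemma 6 and (A.7) otherwise.

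Put $Y_n=X_n$ if $V_n=0$, put $Y_n=X'_n$ if $V'_n=0$, and put $Y_n=0$ otherwise. The definition is consistent, because $X=X'$ on $\Lambda$. By symmetry, $(X,Y)$ and $(X',Y)$ have the same law. If $X$ were a function of $Y$, then $X'$ would be the same function of $Y$, which is a contradiction. ∎

### Proof of the Corollary

Put $V_n=1(X_n\ne0)$ and $Y\equiv0$. If (13) fails, then $0<P(V_0=1)<z\le1$. Lemma 2 and the triviality of the remote past show that $A$ is empty. By Lemma 4, $V_0$ is $\mathcal P_0$-measurable. As in case (b) above, $\mathcal P_0$ is independent of $V$. Thus $V_0$ is independent of itself, which contradicts $0<P(V_0=1)<1$. ∎
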